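\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\blkdiag}{blkdiag}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\Gam}{Gam}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\mv}[1]{{\boldsymbol{\mathrm{#1}}}}
\newcommand{\E}{\mathcal E}
\newcommand{\A}{\mathsf A}
\newcommand{\Aal}{\mathsf A^{(\alpha)}}
\newcommand{\Ial}{\mathcal I_\alpha}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{The Trek Rule for Gaussian Fields of Any Smoothness\\ on Directed Metric Graphs with Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

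\begin{document}
\maketitle

\begin{abstract}
We determine the covariance of Gaussian fields defined by powers of the transport operator on a compact directed metric graph. A continuous trek rule was recently proved for fields of order one on acyclic graphs. We prove it on every finite graph, for every real order $\alpha>1/2$, and for every well-posed forward vertex condition, including those for which the path series diverge. We evaluate the integral over common ancestors as a finite sum over vertices, and we characterise when the path series converge absolutely and when the fractional field is real valued. For integer orders, we extend the rule to non-forward conditions, such as continuity at confluences, by giving colliders an explicit weight. The enlarged class contains the symmetric Whittle--Mat\'ern fields of all orders as sums over two opposed lanes, and it has an exact finite-dimensional Markov structure precisely at integer orders.
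\end{abstract}

\vspace{0.5em}
\noindent\textbf{Keywords:}
directed metric graphs, feedback, fractional powers, Gaussian processes, trek rule, Whittle--Mat\'ern fields.

\section{Introduction}\label{sec:intro}

Rivers, pipe systems and road networks move material in a preferred direction, and a statistical model for such data should let dependence travel the same way. Pipe and road networks also contain circuits, so that a location can lie upstream of itself.

On river trees, directional fields are usually built from moving averages \citep{Hoef06,Hoef10}. \citet{Marchesin26} adapt this approach to more general networks by adding a further source of randomness. On arbitrary compact metric graphs, \citet{BSW24} defined the symmetric Whittle--Mat\'ern fields by the equation $(\kappa^2-\Delta_\Gamma)^{\alpha/2}(\tau u)=\dot W$, where $\Delta_\Gamma$ is the Kirchhoff Laplacian and $\dot W$ is white noise. These fields exist for every $\alpha>1/2$, but they ignore direction.

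\citet{BSKW26} introduced a directed counterpart through the equation $(\kappa+\partial_\Gamma)(\tau u)=\dot W$, where $\partial_\Gamma$ differentiates along the edges. Their Theorem~1 states that the covariance is
\begin{equation}\label{eq:old}
r(x,y)=\sum_{v\in\mathcal V_-}\sigma_v^2\,\A(v,x)\A(v,y)
+\tau^{-2}\int_{\mathcal C^\uparrow(x,y)}\A(z,x)\A(z,y)\,dz .
\end{equation}
Here $\mathcal V_-$ is the set of sources, $\sigma_v^2$ are their variances, $\mathcal C^\uparrow(x,y)$ is the set of common ancestors, and $\A(z,x)$ is a weighted sum over directed routes from $z$ to $x$. This is a continuous form of the trek rule for linear structural equation models \citep{Wright34,STD10,Drton18}. The theorem requires an acyclic graph, one edge at each source, and a forward vertex condition that gives the same value to all edges leaving a vertex. The cyclic case is left open in their Remark~1, even when the route series converge, and their discussion asks for directed fields of higher smoothness.

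Our aim is to remove these restrictions. We consider
\begin{equation}\label{eq:SDE}
(\kappa+\partial_\Gamma)^\alpha(\tau u)=\dot W,\qquad \alpha>1/2,
\end{equation}
on any finite directed metric graph with any forward vertex condition. Theorem~\ref{thm:main} establishes the trek rule under the single assumption that $\kappa+\partial_\Gamma$ is injective, without which solutions are not unique. No convergence of route series is assumed. This matters because, for the square-root weights of stream-network models, the series diverge at long correlation ranges on every strongly connected graph other than a cycle. The theorem also evaluates the integral over ancestors. Apart from the routes joining the two points, only treks that fork at a vertex contribute, with weight $B_vB_v^\top-I$, where $B_v$ is the matrix of the vertex condition. For non-integer $\alpha$, strong feedback can make the solution complex valued, and we determine exactly when this happens.

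Continuity at a confluence is not a forward condition, and the trek rule is false for it. For integer $\alpha$, Theorem~\ref{thm:walk} gives the correct replacement, in which a walk may also turn at a collider. We further show that every symmetric Whittle--Mat\'ern field is obtained from a solution of \eqref{eq:SDE} on a graph with two opposed lanes per edge.

Several of our tools are classical. The resolvent of the transport operator is familiar from the theory of flows in networks \citep{KS05,BFN16}, and its fractional powers are those of \citet{Balakrishnan60}. Our finite route sum is the gain formula of \citet{Mason56}; for rational trek formulas in cyclic models with finitely many variables, see \citet{DST13}. Theorem~\ref{thm:walk} combines the state-space form of Mat\'ern processes \citep{HS10} with the scattering method for quantum graphs \citep{KoSm99}. For $\alpha=1$ it is an explicit instance of the Green function formula for Laplacians in \citet[Lemma~3.10]{KPS08}. Replacing an edge by two opposed ones to obtain a first-order operator is also a quantum-graph device \citep{FKW07,Exner13}.

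Section~\ref{sec:model} sets up the model, and Section~\ref{sec:wellposed} solves \eqref{eq:SDE}. The trek rule is stated in Section~\ref{sec:cov}, and its non-forward extension in Section~\ref{sec:nonforward}. Section~\ref{sec:relation} treats the symmetric and stream-network models, Section~\ref{sec:inference} the Markov structure, and Section~\ref{sec:discussion} the remaining limitations. All proofs are given in the appendices.

\section{Directed metric graphs and directed fields of general order}\label{sec:model}

\subsection{Directed metric graphs}

We mostly use the notation of \citet{BSKW26}. Let $\Gamma=(\mathcal V,\E)$ be a finite connected directed metric graph, in which loops and parallel edges are allowed. An edge $e$ is an interval $[0,\ell_e]$ that runs from its tail end $e^-:=(e,0)$ to its head end $e^+:=(e,\ell_e)$. The shortest and longest edge lengths are $\ell_{\min}>0$ and $\ell_{\max}$. Functions are defined on the disjoint union of the closed edges, so they may have several traces at a vertex, and $\Gamma^\circ$ denotes the set of interior points of edges. The edges entering and leaving $v$ form the sets $\E_v^{\mathrm{in}}$ and $\E_v^{\mathrm{out}}$, and $\mathcal V_-$ consists of the vertices that no edge of $\Gamma$ enters. For a matrix, $\rho(\cdot)$ is the spectral radius and $|\cdot|$ the entrywise modulus.

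\subsection{The model on the line}

Fix $\kappa,\tau>0$ and $\alpha>1/2$, and write $\Gam$ for the gamma function. On $\mathbb R$, the stationary solution of \eqref{eq:SDE} is the moving average of $\tau^{-1}\dot W$ with kernel
\[
g_\alpha(t):=t^{\alpha-1}e^{-\kappa t}/\Gam(\alpha),\qquad t>0 .
\]
For $a,b,h\ge0$, put
\begin{equation}\label{eq:R}
R(a,b):=\tau^{-2}\int_0^\infty g_\alpha(a+s)g_\alpha(b+s)\,ds,\qquad C(h):=R(0,h),\qquad \sigma^2:=C(0).
\end{equation}
The Fourier transform of $g_\alpha$ is $(\kappa+i\omega)^{-\alpha}$. Hence $C$ is the Mat\'ern covariance with smoothness $\nu=\alpha-1/2$, a constant multiple of $h^\nu\mathrm K_\nu(\kappa h)$, where $\mathrm K_\nu$ is the modified Bessel function. For $\alpha=1$ we have $R(a,b)=\sigma^2e^{-\kappa(a+b)}$ and $\sigma^2=(2\kappa\tau^2)^{-1}$.

\subsection{The model on a metric graph}

A \emph{forward} vertex condition assigns to each $v\notin\mathcal V_-$ a real matrix $B_v=(\beta_v(e,\hat e))$, with $e\in\E_v^{\mathrm{out}}$ and $\hat e\in\E_v^{\mathrm{in}}$, that maps the incoming traces to the outgoing ones. Given positive flow proportions $p_{v,\hat e}$ with sum one over $\hat e$, the conditions $K_1$ and $K_2$ are $\beta_v(e,\hat e)=p_{v,\hat e}$ and $\beta_v(e,\hat e)=\sqrt{p_{v,\hat e}}$, respectively.

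At a source $v$ we prescribe any covariance matrix $\Sigma_v$ for the outgoing traces. When $\alpha\ne1$, an initial value does not determine the field, so we continue the network upstream, as is done for moving averages on rivers. Attach to $v$ as many incoming half-lines $(-\infty,0]$ as it has outgoing edges, and put $B_v:=\sigma^{-1}\Sigma_v^{1/2}$. We call these half-lines \emph{leads}. A lead $e$ has no tail, and we set $\ell_e:=0$, so that its head is again $e^+=(e,\ell_e)$. The extended graph is $\Gamma_\infty$, with edge set $\E_\infty$.

Assemble the blocks $B_v$ into $\mv B\in\mathbb R^{\E\times\E_\infty}$, and let $f^-:=(f(e^-))_{e\in\E}$ and $f^+:=(f(e^+))_{e\in\E_\infty}$. On the complex space $L_2(\Gamma_\infty)$, let $\partial_\Gamma$ be the edgewise derivative with domain
\[
\Bigl\{f\in\textstyle\bigoplus_{e\in\E_\infty}H^1(e):\ f^-=\mv Bf^+\Bigr\},
\]
and put $L:=\kappa+\partial_\Gamma$. The noise $\dot W$ is real Gaussian white noise on $\Gamma_\infty$.

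\section{Well-posedness and the transfer factor}\label{sec:wellposed}

In this section we write the resolvent of $\partial_\Gamma$ as a finite sum over routes, and use it to construct the solution of \eqref{eq:SDE}.

\subsection{The transfer factor}

For $\lambda\in\mathbb C$, define the $\E\times\E$ transfer matrix and its determinant by
\[
\mv M(\lambda)_{e,\hat e}:=\mv B_{e,\hat e}\,e^{-\lambda\ell_{\hat e}},\qquad \chi(\lambda):=\det\bigl(I-\mv M(\lambda)\bigr),
\]
and let $\mv M:=\mv M(\kappa)$. The model is \emph{admissible} if $\chi(\kappa)\neq0$. This is the well-posedness condition for $\alpha=1$ in \citet[Lemma~2]{BSKW26}.

A \emph{route} from $z=(\hat e,s)$ to $y=(e,t)$ is a sequence of edges $\gamma=(e_0,\dots,e_k)$ with $e_0=\hat e$ and $e_k=e$, in which each edge starts at the vertex where the previous one ends. If $k=0$, we require $s\le t$. Its length and weight are
\[
\len(\gamma):=t-s+\sum_{i=0}^{k-1}\ell_{e_i},\qquad \beta(\gamma):=\prod_{i=1}^k\mv B_{e_i,e_{i-1}} .
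\]
Let $\mathcal P(z,y)$ be the set of routes, and let $\mathcal P_0(z,y)$ be the finite subset for which $e_1,\dots,e_k$ are distinct. For $\gamma\in\mathcal P_0(z,y)$, let $\chi_\gamma(\lambda)$ be the determinant of $I-\mv M(\lambda)$ with the rows and columns $e_1,\dots,e_k$ deleted; an empty determinant equals one. The \emph{transfer factor} is
\begin{equation}\label{eq:A}
\A_\lambda(z,y):=\sum_{\gamma\in\mathcal P_0(z,y)}\beta(\gamma)\,e^{-\lambda\len(\gamma)}\,\frac{\chi_\gamma(\lambda)}{\chi(\lambda)} .
\end{equation}
It vanishes unless there is a route from $z$ to $y$. On an acyclic graph all the determinants equal one, and $\A_\kappa$ is the factor $\A$ in \eqref{eq:old}.

\begin{lemma}\label{lem:resolvent}
Let $\re\lambda>0$. If $\chi(\lambda)=0$, then $\lambda+\partial_\Gamma$ is not injective. Otherwise it has the bounded inverse $h\mapsto\int_{\Gamma_\infty}\A_\lambda(z,\cdot)h(z)\,dz$, and
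\begin{equation}\label{eq:Amatrix}
\A_\lambda\bigl((\hat e,s),(e,t)\bigr)=\mathbf 1_{\{\hat e=e,\ s\le t\}}\,e^{-\lambda(t-s)}+\mv N(\lambda)_{e,\hat e}\,e^{-\lambda(\ell_{\hat e}-s+t)},
\end{equation}
where $\mv N(\lambda):=(I-\mv M(\lambda))^{-1}\mv B$, and $\mv N(\lambda)_{e,\hat e}:=0$ if $e$ is a lead.
\end{lemma}

Thus admissibility is the same as injectivity of $L$.

\subsection{Explicit representation}

Suppose that the model is admissible, and let $m:=\lceil\alpha\rceil-1$. We pass from order one to order $\alpha$ by a linear functional $\Ial$ acting in the variable $\lambda$. If $\alpha\in\mathbb N$, put
\[
\Lambda:=\{\kappa\},\qquad \Ial F:=(-1)^mF^{(m)}(\kappa)/m! .
\]
Now let $\alpha\notin\mathbb N$. The entire function $\chi$ tends to one as $\re\lambda\to\infty$, so it has finitely many zeros with $|\arg(\lambda-\kappa)|\le\pi/4$. Choose $\theta\in(0,\pi/4]$ such that none of them has $0<\arg(\lambda-\kappa)\le\theta$, and put
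\[
\Lambda:=\kappa+e^{i\theta}[0,\infty),\qquad
\Ial F:=\frac{(-1)^m}{\Gam(\alpha)\Gam(m+1-\alpha)}\int_\Lambda(\lambda-\kappa)^{m-\alpha}F^{(m)}(\lambda)\,d\lambda .
\]
The ray is tilted only to avoid real zeros of $\chi$, and by Cauchy's theorem the field below does not depend on $\theta$. In both cases $\Ial[e^{-\lambda t}]=g_\alpha(t)$ for $t>0$. Define
\[
L^{-\alpha}:=\Ial\bigl[(\lambda+\partial_\Gamma)^{-1}\bigr],\qquad \Aal(z,y):=\Ial\bigl[\A_\lambda(z,y)\bigr],
\]
the latter for $z\neq y$ in the interior of an edge.

\begin{proposition}\label{prop:wellposed}
Let the model be admissible and let $\alpha>1/2$.
\begin{enumerate}
\item[(i)] The operator $L^{-\alpha}$ is the power of $L$ for the branch $\arg\in(-\pi,\pi]$. It is bounded and injective, and has kernel $\Aal$. The solution $u:=\tau^{-1}L^{-\alpha}\dot W$ of \eqref{eq:SDE}, that is,
\begin{equation}\label{eq:u}
u(y)=\tau^{-1}\int_{\Gamma_\infty}\Aal(z,y)\,dW(z),
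\end{equation}
is defined at every point and is mean-square continuous on each closed edge. If $\alpha=1$ and each source has one edge, with $\Sigma_v=\sigma_v^2$, then $u|_\Gamma$ is the field of \citet[Proposition~3]{BSKW26}.
\item[(ii)] The field $u$ is real valued if and only if $\alpha\in\mathbb N$ or $\chi$ has no zero in $(\kappa,\infty)$. Its reproducing kernel Hilbert space (RKHS) then consists of the real functions in $\Ran L^{-\alpha}$, with norm $\tau\|L^\alpha f\|_{L_2(\Gamma_\infty)}$.
\end{enumerate}
\end{proposition}

We write $r(x,y):=\mathsf E\{u(x)\overline{u(y)}\}$. If $u$ is complex valued, then $\re r$ is the covariance of the real field $\re u+\im\tilde u$, where $\tilde u$ is an independent copy of $u$. The formulas below therefore give a valid real covariance in that case too.

\section{The general case: covariance functions}\label{sec:cov}

\subsection{The trek rule}

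Call $F$ a \emph{symbol} if it is holomorphic near $\Lambda$ and
\[
\|F\|:=\max_{0\le j\le m}\ \sup_{\lambda\in\Lambda}|\lambda|^j|F^{(j)}(\lambda)|<\infty .
\]
For symbols $F$ and $G$, define
\begin{equation}\label{eq:pairing}
\widehat F(s):=\Ial\bigl[e^{-\lambda s}F(\lambda)\bigr],\qquad [F,G]:=\tau^{-2}\int_0^\infty\widehat F(s)\overline{\widehat G(s)}\,ds .
\end{equation}
Lemma~\ref{lem:symbols} in Appendix~\ref{app:aux} shows that this pairing is bounded, and that the function $\A(z,y):\lambda\mapsto\A_\lambda(z,y)$ is a symbol. By \eqref{eq:R}, $[e^{-\lambda a},e^{-\lambda b}]=R(a,b)$.

For integer $\alpha$ the pairing is a finite sum. With $F_j:=(-1)^jF^{(j)}(\kappa)/j!$, Leibniz' rule gives $\widehat F=\sum_{j<\alpha}F_j\,g_{\alpha-j}$. Hence
\begin{equation}\label{eq:Pi}
[F,G]=\sum_{j,k=0}^{\alpha-1}\Pi_{jk}F_j\overline{G_k},\qquad
\Pi_{jk}:=\tau^{-2}\int_0^\infty g_{\alpha-j}\,g_{\alpha-k}\,ds=\frac{\binom{2\alpha-2-j-k}{\alpha-1-j}}{\tau^2(2\kappa)^{2\alpha-1-j-k}} .
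\end{equation}
In particular, $[F,G]=\sigma^2F(\kappa)\overline{G(\kappa)}$ for $\alpha=1$.

Let $\mathcal C^\uparrow(x,y)$ be the set of points of $\Gamma$ that have routes to both $x$ and $y$. Finally, define the \emph{fork matrix}
\[
\mv D:=\mv B\mv B^\top-I\in\mathbb R^{\E\times\E}.
\]
It is block diagonal, with block $B_vB_v^\top-I$ on $\E_v^{\mathrm{out}}$. At a source this block is $\sigma^{-2}\Sigma_v-I$.

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a finite directed metric graph with an admissible forward vertex condition, let $\alpha>1/2$, and let $x,y\in\Gamma^\circ$.
\begin{enumerate}
\item[(i)] The trek rule holds:
\begin{equation}\label{eq:trek}
\begin{aligned}
r(x,y)={}&\sigma^{-2}\sum_{v\in\mathcal V_-}\ \sum_{e,\hat e\in\E_v^{\mathrm{out}}}(\Sigma_v)_{e,\hat e}\,\bigl[\A(e^-,x),\A(\hat e^-,y)\bigr]\\
&+\tau^{-2}\int_{\mathcal C^\uparrow(x,y)}\Aal(z,x)\overline{\Aal(z,y)}\,dz .
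\end{aligned}
\end{equation}
\item[(ii)] The covariance is the finite sum
\begin{equation}\label{eq:vertex}
r(x,y)=\bigl[1,\A(x,y)\bigr]+\bigl[\A(y,x),1\bigr]-\sigma^2\mathbf 1_{\{x=y\}}
+\sum_{e,\hat e\in\E}\mv D_{e,\hat e}\,\bigl[\A(e^-,x),\A(\hat e^-,y)\bigr].
\end{equation}
\item[(iii)] The route series $\sum_{\gamma\in\mathcal P(z,z')}\beta(\gamma)g_\alpha(\len\gamma)$ converges absolutely for all distinct $z,z'\in\Gamma^\circ$ if and only if $\rho(|\mv M|)<1$. In that case its sum is $\Aal(z,z')$, the field is real valued, and
\begin{equation}\label{eq:series}
\begin{aligned}
r(x,y)={}&\sum_{\gamma\in\mathcal P(x,y)}\beta(\gamma)C(\len\gamma)+\sum_{\gamma\in\mathcal P(y,x)}\beta(\gamma)C(\len\gamma)-\sigma^2\mathbf 1_{\{x=y\}}\\
&+\sum_{e,\hat e\in\E}\mv D_{e,\hat e}\sum_{\gamma\in\mathcal P(e^-,x)}\ \sum_{\hat\gamma\in\mathcal P(\hat e^-,y)}\beta(\gamma)\beta(\hat\gamma)\,R(\len\gamma,\len\hat\gamma),
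\end{aligned}
\end{equation}
where all series converge absolutely.
\end{enumerate}
\end{theorem}

For $\alpha=1$ and one edge at each source, \eqref{eq:trek} is exactly \eqref{eq:old} with $\A=\A_\kappa$, now valid on every admissible graph. In the same case, \eqref{eq:vertex} reads
\[
r(x,y)=\sigma^2\Bigl\{\A_\kappa(x,y)+\A_\kappa(y,x)+\sum_{e,\hat e\in\E}\mv D_{e,\hat e}\,\A_\kappa(e^-,x)\A_\kappa(\hat e^-,y)\Bigr\},\qquad x\neq y .
\]
For any integer $\alpha$, \eqref{eq:Amatrix} and \eqref{eq:Pi} show that \eqref{eq:vertex} uses only the first $\alpha$ Taylor coefficients at $\kappa$ of two rows of $(I-\mv M(\lambda))^{-1}$. These are found from $2\alpha$ linear systems with the matrix $(I-\mv M)^\top$. Covariances at edge ends follow by mean-square continuity.

The next result shows that $\alpha$ controls smoothness as it does on the line, whatever the feedback.

\begin{corollary}\label{cor:local}
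Under the assumptions of Theorem~\ref{thm:main}, for every $e\in\E$ the function $r((e,s),(e,t))-C(|s-t|)$ is real analytic on $(0,\ell_e)^2$.
\end{corollary}

\subsection{Nonnegative vertex conditions}

For nonnegative coefficients, the different regimes are separated by the single number
\[
\kappa_c:=\inf\{\lambda>0:\rho(\mv M(\lambda))<1\}.
\]

\begin{corollary}\label{cor:threshold}
Suppose that $\beta_v\ge0$ for all $v\notin\mathcal V_-$.
\begin{enumerate}
\item[(i)] If $\kappa>\kappa_c$, then the model is admissible, and for every $\alpha>1/2$ the field is real valued and satisfies \eqref{eq:series}. If $\kappa=\kappa_c$, the model is not admissible.
\item[(ii)] All but finitely many $\kappa\in(0,\kappa_c)$ are admissible. For these values \eqref{eq:trek} and \eqref{eq:vertex} hold, although some route series diverge, and the field is real valued if and only if $\alpha\in\mathbb N$.
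\item[(iii)] Under $K_1$, $\kappa_c=0$ on every graph. Under $K_2$, $\kappa_c\le(2\ell_{\min})^{-1}\log d_{\max}$, where $d_{\max}$ is the largest in-degree in $\Gamma$, and $\kappa_c>0$ if $\Gamma$ is strongly connected and is not a directed cycle.
\end{enumerate}
\end{corollary}

\begin{example}
Let $\Gamma$ consist of two loops $e_1,e_2$ of length $\ell$ at one vertex, with condition $K_2$ and equal proportions. Then $\chi(\lambda)=1-\sqrt2e^{-\lambda\ell}$ and $\kappa_c=(2\ell)^{-1}\log2$. Moreover, $\mv D=\mathbf 1\mathbf 1^\top-I$ and $(I-\mv M)^{-1}=I+\omega\mathbf 1\mathbf 1^\top$, where $\omega:=(\sqrt2e^{\kappa\ell}-2)^{-1}$. For $\alpha=1$ and every $\kappa\ne\kappa_c$, \eqref{eq:vertex} gives
\[
r\bigl((e_1,s),(e_2,t)\bigr)=\sigma^2\bigl\{2\omega\cosh(\kappa(t-s))+(1+2\omega+2\omega^2)e^{-\kappa(s+t)}\bigr\}.
\]
For $\kappa<\kappa_c$ we have $\omega<0$. The transfer factor between the loops is then negative, although every route has positive weight.
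\end{example}

\section{Non-forward vertex conditions}\label{sec:nonforward}

\subsection{The energy form}

Throughout this section $\alpha=n$ is an integer and functions are real valued. We allow any homogeneous linear vertex condition under which the incoming traces determine the outgoing ones. Such a condition may also constrain the incoming traces. Let $P_v$ be the orthogonal projection onto the permitted incoming traces at $v$, with $P_v:=I$ at the sources, and extend $B_v$ by zero on $\ker P_v$. With $\mv P:=\blkdiag(P_v)$, the condition becomes
\begin{equation}\label{eq:general}
f^+\in\Ran\mv P,\qquad f^-=\mv Bf^+,\qquad\text{where }\mv B=\mv B\mv P .
\end{equation}
It is forward exactly when $\mv P=I$. For the continuity condition $C_V$ at a nonsource vertex with $d$ incoming edges, every entry of $P_v$ and $B_v$ equals $1/d$.

Let $\mathcal H$ be the space of $f\in\bigoplus_{e\in\E_\infty}H^n(e)$ such that $f,f',\dots,f^{(n-1)}$ all satisfy \eqref{eq:general}. With $L$ acting edgewise, put
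\[
a_\Gamma(f,g):=\tau^2\int_{\Gamma_\infty}(L^nf)(L^ng)\,dz .
\]
We call the model admissible if $a_\Gamma$ is positive definite on $\mathcal H$.

\begin{lemma}\label{lem:energy}
Admissibility does not depend on $n$, agrees with the earlier definition when $\mv P=I$, and always holds for $C_V$. If the model is admissible, then $(\mathcal H,a_\Gamma)$ is an RKHS. For $\mv P=I$ it is the RKHS of \eqref{eq:u}. For $n=1$ and one edge at each source, with $\Sigma_v=\sigma_v^2>0$, its restriction to $\Gamma$ has the squared norm $\tau^2\|Lf\|^2_{L_2(\Gamma)}+\sum_{v\in\mathcal V_-}\sigma_v^{-2}f(v)^2$.
\end{lemma}

The last expression is the energy by which \citet{BSKW26} define their non-forward fields. We therefore let $u$ be the centred Gaussian field with RKHS $(\mathcal H,a_\Gamma)$, and again write $r$ for its covariance.

\subsection{A rule with colliders}

Let $\Pi$ be the positive definite Gram matrix in \eqref{eq:Pi}. Let $H_0$ be the $n\times n$ matrix with $-\kappa$ on the diagonal, ones on the superdiagonal and zeros elsewhere, and put
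\[
H:=\Pi^{-1/2}H_0\Pi^{1/2},\qquad \Phi(t):=e^{tH},\qquad \mv c:=\Pi^{1/2}(1,0,\dots,0)^\top .
\]
Order the $2|\E|$ edge ends of $\Gamma$ with the heads first. Let $\mv P_\E$ and $\mv B_\E$ be the $\E\times\E$ submatrices of $\mv P$ and $\mv B$, let $\mv D=\mv B\mv B^\top-I$ as before, and let $\boldsymbol\Phi:=\blkdiag(\Phi(\ell_e):e\in\E)$. Define
\begin{equation}\label{eq:S}
\mv S:=\begin{bmatrix}\mv P_\E-I&\mv B_\E^\top\\ \mv B_\E&\mv D\end{bmatrix}\otimes I_n,
\qquad
\mv T:=\begin{bmatrix}0&\boldsymbol\Phi\\ \boldsymbol\Phi^\top&0\end{bmatrix}.
\end{equation}
For $y=(e,t)$, let $\mv w(y)\in\mathbb R^{2n|\E|}$ have the block $\Phi(\ell_e-t)\mv c$ at $e^+$, the block $\Phi(t)^\top\mv c$ at $e^-$, and zeros elsewhere.

\begin{theorem}\label{thm:walk}
Let $\Gamma$ be a finite directed metric graph with the vertex condition \eqref{eq:general}, and let $\alpha=n\in\mathbb N$. The model is admissible if and only if $I-\mv S\mv T$ is invertible. In that case, for $x=(\hat e,s)$ and $y=(e,t)$ in $\Gamma^\circ$,
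\begin{equation}\label{eq:walk}
r(x,y)=\mathbf 1_{\{\hat e=e\}}\,C(|s-t|)+\mv w(x)^\top(I-\mv S\mv T)^{-1}\mv S\,\mv w(y).
\end{equation}
\end{theorem}

When $\rho(\mv S\mv T)<1$, the Neumann series turns \eqref{eq:walk} into a sum over walks that may traverse edges in either direction. A walk receives an entry of $B_v$ when it passes through $v$ with or against the flow, and an entry of $B_vB_v^\top-I$ when it turns at a fork. When it turns at a collider, that is, between two incoming ends, it receives an entry of $P_v-I$. The collider weights all vanish exactly when the condition is forward, and then only treks remain. Under $C_V$, the weight between any two ends at a nonsource vertex of in-degree $d$ is $1/d$, or $1/d-1$ if the two ends coincide, for every order $n$.

\begin{example}
Consider $C_V$ on a star whose centre has $d\ge2$ incoming edges, with $\Sigma_v=\sigma^2$ at the sources. Then $\mv S$ vanishes at all leaves, so $\mv S\mv T\mv S=0$. If $x$ and $y$ lie on different incoming edges, at distances $a$ and $b$ from the centre, then
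\[
r(x,y)=d^{-1}\mv c^\top\Phi(a)^\top\Phi(b)\mv c ,
\]
which tends to $\sigma^2/d$ as $a,b\to0$. These points have no common ancestor, so the collider terms cannot be omitted.
\end{example}

\section{Relation to symmetric and stream-network models}\label{sec:relation}

\subsection{Symmetric fields as two-lane directed fields}

Let $\Gamma_0$ be a compact undirected metric graph. Form $\Gamma$ by replacing each edge with two opposed edges of the same length, and write $x^{\rightarrow}$ and $x^{\leftarrow}$ for the two copies of a point $x$. Each edge end of $\Gamma_0$ at $v$ gives one incoming and one outgoing end of $\Gamma$. Index both by the original ends, and put
\[
B_v:=\frac{2}{d_v}\mathbf 1\mathbf 1^\top-I,
\]
where $d_v$ is the degree of $v$ in $\Gamma_0$.

\begin{proposition}\label{prop:sym}
For all $\kappa>0$ and $\alpha>1/2$, this model is admissible, its solution $u$ is real valued, and $\mv D=0$. The field $x\mapsto\{u(x^{\rightarrow})+u(x^{\leftarrow})\}/\sqrt2$ is the symmetric Whittle--Mat\'ern field on $\Gamma_0$, with covariance operator $\tau^{-2}(\kappa^2-\Delta_{\Gamma_0})^{-\alpha}$.
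\end{proposition}

The symmetric covariance is thus given by \eqref{eq:vertex} without fork terms. This application needs the generality of Theorem~\ref{thm:main}, since the graph is cyclic and the rows of $B_v$ differ. Moreover, $|B_v|$ has row sums $3-4/d_v$ for $d_v\ge2$, so $\rho(|\mv M|)>1$ for small $\kappa$ when all degrees are at least three.

\subsection{Tail-up and tail-down models}

Let $\Gamma$ be a tree whose sources and single sink are leaves and whose other vertices have one outgoing edge. Under $K_2$ with $\Sigma_v=\sigma^2$ we have $\mv D=0$. By \eqref{eq:series}, two points joined by a route $\gamma$ have covariance $C(\len\gamma)\prod\sqrt{p_{v,\hat e}}$, with the product taken along $\gamma$, and all other pairs are uncorrelated.

Now reverse the edges and impose continuity, again with source variance $\sigma^2$. The blocks of $\mv D$ become $\mathbf 1\mathbf 1^\top-I$. Points joined by a route $\gamma$ have covariance $C(\len\gamma)$, and points on different branches, at distances $a$ and $b$ from their last common vertex, have covariance $R(a,b)$. These two fields are the tail-up and tail-down moving averages of \citet{Hoef10} with kernel $\tau^{-1}g_\alpha$.

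\section{Markov structure and inference}\label{sec:inference}

Exact sparse inference for $\alpha=1$ rests on a Markov property. For $\alpha=n\in\mathbb N$, define the \emph{state} of a function $f$ by
\[
\mv X_f:=\Pi^{-1/2}(f,Lf,\dots,L^{n-1}f)^\top,\qquad\text{so that }f=\mv c^\top\mv X_f .
\]

\begin{proposition}\label{prop:markov}
Let $u$ be the field \eqref{eq:u} for an admissible forward condition.
\begin{enumerate}
\item[(i)] If $\alpha=n\in\mathbb N$, then $u$ has $n-1$ mean-square derivatives on each edge, and
\[
\mv X_u(e^+)=\Phi(\ell_e)\sum_{\hat e\in\E_\infty}\mv B_{e,\hat e}\,\mv X_u(\hat e^+)+\boldsymbol\varepsilon_e,\qquad
\boldsymbol\varepsilon_e\sim\mathsf N\bigl(0,\,I-\Phi(\ell_e)\Phi(\ell_e)^\top\bigr),
\]
for $e\in\E$, while $\mv X_u(e^+)=\boldsymbol\varepsilon_e\sim\mathsf N(0,I)$ on the leads. The vectors $\boldsymbol\varepsilon_e$ are independent and nondegenerate.
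\item[(ii)] Let $\alpha\notin\mathbb N$, suppose that $u$ is real valued, and let $(t_0-\delta,t_0+\delta)$ be an interval in an edge of $\Gamma$. No finite-dimensional vector that is jointly Gaussian with $u$ makes the restrictions of $u$ to $(t_0-\delta,t_0)$ and $(t_0,t_0+\delta)$ conditionally independent.
\end{enumerate}
\end{proposition}

In case (i), the precision matrix of the head states couples two edges only if they share a vertex. Inserting a vertex with coefficient one does not change $\partial_\Gamma$, so every observation location in $\Gamma^\circ$ can be made a head. The likelihood is then that of a sparse Gaussian Markov random field, without approximation and on cyclic graphs as well.

\section{Discussion}\label{sec:discussion}

For forward conditions, the trek rule holds at every order $\alpha>1/2$ whenever the first-order model is well posed. Cycles enter only through the determinants in \eqref{eq:A}, and the order enters only through $\Ial$. In particular, the flow-weighted condition $K_1$ gives a real directed field of any Mat\'ern smoothness on any network and at any range.

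Two cases are not covered. Theorem~\ref{thm:walk} is restricted to integer orders, because the energy is nonlocal otherwise and we know of no canonical way to impose continuity at a confluence. We have also not treated conditions that leave some outgoing traces at a nonsource vertex undetermined. On the applied side, the smoother symmetric model gave the best point predictions for the traffic data of \citet{BSKW26}, while a directed model gave the best likelihood. A comparison with the directed field of order two would therefore be of interest.

\appendix

\section{Auxiliary estimates}\label{app:aux}

We write $\lesssim$ for an inequality up to a constant that depends only on the model, on $\Lambda$ and, where it appears, on $\epsilon$.

\begin{lemma}\label{lem:symbols}
Let the forward model be admissible and let $\alpha>1/2$.
\begin{enumerate}
\item[(i)] For $0<\epsilon<\kappa$ and $a\ge0$, we have $\|e^{-\lambda a}\|\lesssim e^{-(\kappa-\epsilon)a}$. The map $a\mapsto e^{-\lambda a}$ is real analytic on $(0,\infty)$ in the symbol norm.
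\item[(ii)] Symbols satisfy $\|FG\|\le2^m\|F\|\|G\|$. The entries of $(I-\mv M(\lambda))^{-1}$ and the functions $\A(z,y)$ are symbols.
\item[(iii)] For every symbol $F$ and every $\lambda\in\Lambda$,
\begin{equation}\label{eq:L2bound}
\Bigl(\int_0^\infty\bigl|\partial_\lambda^m\{e^{-\lambda s}F(\lambda)\}\bigr|^2ds\Bigr)^{1/2}\lesssim\|F\|\,|\lambda|^{-m-1/2}.
\end{equation}
Moreover, $\|\widehat F\|_{L_2(0,\infty)}\lesssim\|F\|$ and $|[F,G]|\lesssim\|F\|\|G\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $\Lambda$ we have $\re\lambda\ge\kappa$ and $|\lambda|\le\sqrt2\re\lambda$.

(i) Split $e^{-a\re\lambda}$ into the factors $e^{-(\epsilon/\kappa)a\re\lambda}$ and $e^{-(1-\epsilon/\kappa)a\re\lambda}$. The first absorbs $|\lambda a|^j$, and the second is at most $e^{-(\kappa-\epsilon)a}$. For complex $a$ with $|\arg a|<\pi/8$ we have $|\arg(\lambda a)|<3\pi/8$, so $\|e^{-\lambda a}\|$ is bounded on this sector. Cauchy's estimates in $a$ are therefore uniform in $\lambda$, and the Taylor series at each $a>0$ converges locally in the symbol norm.

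(ii) The product bound is Leibniz' rule. The matrix $\mv M(\lambda)$ and its derivatives are $O(e^{-\ell_{\min}\re\lambda})$, and $\chi$ has no zero on $\Lambda$. Hence $(I-\mv M(\lambda))^{-1}$ is bounded on $\Lambda$ and its derivatives decay exponentially. The claim for $\A(z,y)$ follows from (i) and \eqref{eq:Amatrix}.

(iii) The derivative in \eqref{eq:L2bound} has modulus at most $\|F\|\sum_{j\le m}\binom mj|\lambda|^{j-m}s^je^{-s\re\lambda}$, and the $L_2$ norm of $s^je^{-s\re\lambda}$ is a constant times $(\re\lambda)^{-j-1/2}$. This proves \eqref{eq:L2bound}, and with it the bound on $\widehat F$ for integer $\alpha$. For non-integer $\alpha$, Minkowski's inequality gives
\[
\|\widehat F\|_{L_2(0,\infty)}\lesssim\|F\|\int_0^\infty t^{m-\alpha}(\kappa+t)^{-m-1/2}\,dt .
\]
The integral is finite because $m-\alpha>-1$ and $\alpha>1/2$. The bound on the pairing follows from the Cauchy--Schwarz inequality.
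\end{proof}

\section{Proofs}

\subsection{Proofs for Section~\ref{sec:wellposed}}

\begin{proof}[Proof of Lemma~\ref{lem:resolvent}]
Let $h\in L_2(\Gamma_\infty)$. On a lead, the only $H^1$ solution of $f'+\lambda f=h$ is $f(t)=\int_{-\infty}^te^{-\lambda(t-s)}h(s)\,ds$. On $e\in\E$ the solutions are
\[
f_e(t)=e^{-\lambda t}\eta_e+\int_0^te^{-\lambda(t-s)}h_e(s)\,ds,\qquad \eta_e\in\mathbb C .
\]
Put $\zeta_e:=\int_ee^{-\lambda(\ell_e-s)}h_e(s)\,ds$ for $e\in\E_\infty$. The vertex condition becomes
\begin{equation}\label{eq:fixed}
\eta=\mv M(\lambda)\eta+\mv B\zeta .
\end{equation}
If $\chi(\lambda)=0$, a null vector $\eta$ of $I-\mv M(\lambda)$ gives a nonzero solution with $h=0$. Otherwise $\eta=\mv N(\lambda)\zeta$, so the inverse exists and its kernel is the right-hand side of \eqref{eq:Amatrix}. The first term of that kernel defines a convolution of norm at most $1/\re\lambda$. The second defines an operator of norm at most $\|\mv N(\lambda)\|_2/(2\re\lambda)$. Hence
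\begin{equation}\label{eq:resbound}
\|(\lambda+\partial_\Gamma)^{-1}\|\le\bigl(1+\|\mv N(\lambda)\|_2\bigr)/\re\lambda .
\end{equation}

It remains to identify the kernel with \eqref{eq:A}. Apply Cramer's rule, and group the permutations in the cofactor according to the path that they contain between the two indices. This gives the gain formula
\[
\chi(\lambda)\bigl[(I-\mv M(\lambda))^{-1}\bigr]_{e,e_1}
=\sum\ \prod_{i=2}^k\mv M(\lambda)_{e_i,e_{i-1}}\ \det\bigl(I-\mv M(\lambda)\bigr)_{\E\setminus\{e_1,\dots,e_k\}},
\]
where the sum is over sequences of distinct edges $e_1,\dots,e_k=e$ with $k\ge1$. Multiply by $\mv B_{e_1,\hat e}\,e^{-\lambda(\ell_{\hat e}-s+t)}/\chi(\lambda)$ and sum over $e_1$. The result shows that the second term of \eqref{eq:Amatrix} is the contribution to \eqref{eq:A} of the routes with $k\ge1$. The first term is that of the route with $k=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:wellposed}]
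(i) We have $\partial_\lambda^m(\lambda+\partial_\Gamma)^{-1}=(-1)^mm!\,(\lambda+\partial_\Gamma)^{-m-1}$. For integer $\alpha$ this identifies $L^{-\alpha}$ with $(L^{-1})^\alpha$. For non-integer $\alpha$ we use the following standard result \citep[Section~III.4.6]{Amann95}. If $Q$ is closed and densely defined, and $\|(s+Q)^{-1}\|\lesssim(1+s)^{-1}$ for $s\ge0$, then its negative powers form a semigroup of bounded injective operators, and
\[
Q^{-\alpha}=\frac{m!}{\Gam(\alpha)\Gam(m+1-\alpha)}\int_0^\infty s^{m-\alpha}(s+Q)^{-m-1}\,ds .
\]
Since $\mv N$ is bounded on $\Lambda$, \eqref{eq:resbound} shows that this applies to $Q=e^{-i\theta}L$. The substitution $\lambda=\kappa+se^{i\theta}$ gives $L^{-\alpha}=e^{-i\alpha\theta}Q^{-\alpha}$, which is the power of $L$ for the branch $\arg\in(\theta-\pi,\theta+\pi)$. By Lemma~\ref{lem:resolvent} and the choice of $\theta$, no point of the spectrum of $L$ has argument in $(-\pi,\theta-\pi]$. On the spectrum, this branch therefore agrees with the stated one.

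By \eqref{eq:Amatrix} and \eqref{eq:L2bound}, $\|\partial_\lambda^m\A_\lambda(\cdot,y)\|_{L_2(\Gamma_\infty)}\lesssim|\lambda|^{-m-1/2}$ on $\Lambda$, uniformly in $y$. Fubini's theorem then shows that $L^{-\alpha}$ has the kernel
\[
\Aal\bigl((\hat e,s),(e,t)\bigr)=\mathbf 1_{\{\hat e=e,\ s<t\}}\,g_\alpha(t-s)+\widehat{\mv N_{e,\hat e}}(\ell_{\hat e}-s+t).
\]
Both $g_\alpha$ and $\widehat{\mv N_{e,\hat e}}$ belong to $L_2(0,\infty)$, and translation is continuous in $L_2$. Thus \eqref{eq:u} is defined and mean-square continuous on each closed edge.

The values of $u$ at the heads of the leads are independent $\mathsf N(0,\sigma^2)$ variables, and they are independent of the noise on $\Gamma$. The outgoing traces at a source thus have covariance $\sigma^2B_vB_v^\top=\Sigma_v$. For $\alpha=1$, the field is obtained from the proof of Lemma~\ref{lem:resolvent} by taking $\lambda=\kappa$ and replacing $h\,ds$ with $\tau^{-1}dW$. It is therefore an Ornstein--Uhlenbeck process on each edge, with initial values that solve \eqref{eq:fixed}. This is the construction of \citet[Proposition~3]{BSKW26}.

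(ii) The factor $\A_\lambda$ is real for real $\lambda$, so $\Aal$ is real for integer $\alpha$. Let $\alpha\notin\mathbb N$. If $\chi$ has no zero in $(\kappa,\infty)$, then it has none in the closed sector between $[\kappa,\infty)$ and $\Lambda$. In this sector $\partial_\lambda^m\A_\lambda(z,y)$ decays exponentially for interior $z\ne y$. We may thus rotate $\Lambda$ onto $[\kappa,\infty)$, and $\Aal$ is real.

Suppose instead that $\chi(\lambda_0)=0$ for some $\lambda_0>\kappa$. The proof of Lemma~\ref{lem:resolvent} gives a real $f\ne0$, supported in $\Gamma$, with $Lf=(\kappa-\lambda_0)f$. Then $L^{-\alpha}f=e^{-i\pi\alpha}(\lambda_0-\kappa)^{-\alpha}f$ is not real. Hence $\im\Aal(\cdot,y)\neq0$ in $L_2$ for some $y\in\Gamma^\circ$, and $\im u(y)$ has positive variance.

In the real case, \eqref{eq:u} shows that the RKHS consists of the functions $\tau^{-1}L^{-\alpha}h$ with $h$ real, and that the norm is the least $\|h\|_{L_2}$ in such a representation. The representation is unique because $L^{-\alpha}$ is injective.
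\end{proof}

\subsection{Proofs for Section~\ref{sec:cov}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The integrand in \eqref{eq:u} is deterministic and square integrable. The isometry of the Wiener integral therefore gives
\begin{equation}\label{eq:isometry}
r(x,y)=\tau^{-2}\int_{\Gamma_\infty}\Aal(z,x)\overline{\Aal(z,y)}\,dz .
\end{equation}
We show that $\Psi(z):=[\A(z,x),\A(z,y)]$ is a piecewise antiderivative of the integrand, including the factor $\tau^{-2}$.

Cut the edges of $\Gamma_\infty$ at $x$ and $y$. Let $(a,b]$ be one of the resulting pieces, where $a=-\infty$ on a lead, and identify its points with their coordinates. The indicator in \eqref{eq:Amatrix} is constant on the piece, so
\[
\A_\lambda(s,x)=e^{-\lambda(b-s)}\A_\lambda(b,x),\qquad
\Aal(s,x)=\widehat{\A(b,x)}(b-s),\qquad a<s<b,
\]
and the same holds for $y$. By \eqref{eq:pairing}, multiplying a symbol $F$ by $e^{-\lambda h}$ replaces $\widehat F$ with $\widehat F(h+\cdot)$. Consequently
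\begin{equation}\label{eq:piece}
\tau^{-2}\int_a^b\Aal(s,x)\overline{\Aal(s,y)}\,ds=\Psi(b)-\Psi(a+),
\end{equation}
where the right limit $\Psi(a+)$ is zero if $a=-\infty$.

Next, write $x=(e_x,t)$ with $0<t<\ell_{e_x}$. Equation \eqref{eq:Amatrix} and the identity $I+(I-\mv M(\lambda))^{-1}\mv M(\lambda)=(I-\mv M(\lambda))^{-1}$ give
\begin{equation}\label{eq:ends}
\A_\lambda(e^-,x)=e^{-\lambda t}\bigl[(I-\mv M(\lambda))^{-1}\bigr]_{e_x,e},
\qquad
\A_\lambda(\tilde e^+,x)=\sum_{e\in\E}\mv B_{e,\tilde e}\,\A_\lambda(e^-,x),
\end{equation}
for $e\in\E$ and $\tilde e\in\E_\infty$, and likewise for $y$. Summing over the edges $\tilde e$ of $\Gamma_\infty$ that enter a vertex $v$, we obtain
\begin{equation}\label{eq:heads}
\sum_{\tilde e}\Psi(\tilde e^+)=\sum_{e,\hat e\in\E_v^{\mathrm{out}}}(B_vB_v^\top)_{e,\hat e}\,\bigl[\A(e^-,x),\A(\hat e^-,y)\bigr].
\end{equation}

(i) By \eqref{eq:piece}, a lead $\tilde e$ contributes $\Psi(\tilde e^+)$ to \eqref{eq:isometry}. At a source $B_vB_v^\top=\sigma^{-2}\Sigma_v$, so by \eqref{eq:heads} the leads give the first term of \eqref{eq:trek}. On $\Gamma$, the integrand vanishes outside $\mathcal C^\uparrow(x,y)$ by \eqref{eq:A}.

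(ii) Summing \eqref{eq:piece} over all pieces gives
\[
r(x,y)=\sum_{\tilde e\in\E_\infty}\Psi(\tilde e^+)-\sum_{e\in\E}\Psi(e^-)+\sum_{z\in\{x,y\}}\{\Psi(z)-\Psi(z+)\}.
\]
By \eqref{eq:heads}, the first two sums together equal the last term of \eqref{eq:vertex}. By \eqref{eq:Amatrix}, the right limit of $\A(\cdot,x)$ at $z$ equals its value if $z\neq x$, and equals $\A(x,x)-1$ if $z=x$. For $x\ne y$, the jumps at $x$ and $y$ are therefore $[1,\A(x,y)]$ and $[\A(y,x),1]$. For $x=y$ and $F:=\A(x,x)$, the single jump is
\[
[F,F]-[F-1,F-1]=[1,F]+[F,1]-\sigma^2 .
\]

(iii) Suppose that $\rho(|\mv M|)<1$. By continuity of the spectral radius, there is $\epsilon\in(0,\kappa)$ with $\rho(|\mv M(\kappa-\epsilon)|)<1$. For $\re\lambda\ge\kappa-\epsilon$ we have $|\mv M(\lambda)|\le|\mv M(\kappa-\epsilon)|$ entrywise. Hence $\chi(\lambda)\neq0$ there, and $u$ is real valued by Proposition~\ref{prop:wellposed}. Inserting the Neumann series in \eqref{eq:Amatrix} shows that, for all points $z,z'$ and uniformly in such $\lambda$,
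\begin{equation}\label{eq:neumann}
\A_\lambda(z,z')=\sum_{\gamma\in\mathcal P(z,z')}\beta(\gamma)e^{-\lambda\len\gamma},
\qquad
\sum_{\gamma\in\mathcal P(z,z')}|\beta(\gamma)|e^{-(\kappa-\epsilon)\len\gamma}<\infty .
\end{equation}
By Lemma~\ref{lem:symbols}(i), the first series converges absolutely in the symbol norm. The pairing is bounded, so we may insert the series in \eqref{eq:vertex} and expand. Since $[e^{-\lambda a},e^{-\lambda b}]=R(a,b)$, this gives \eqref{eq:series} with absolute convergence.

For distinct $z,z'\in\Gamma^\circ$, the route lengths are bounded away from zero, so \eqref{eq:neumann} implies $\sum_\gamma|\beta(\gamma)|g_\alpha(\len\gamma)<\infty$. We may also apply $\Ial$ term by term. For integer $\alpha$ this follows from uniform convergence. For non-integer $\alpha$ it follows from Fubini's theorem, because $\int_\Lambda|\lambda-\kappa|^{m-\alpha}a^me^{-a\re\lambda}|d\lambda|$ is a constant multiple of $g_\alpha(a)$. The sum of the route series is thus $\Aal(z,z')$.

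Conversely, suppose that $\rho(|\mv M|)\ge1$. For $e,\hat e\in\E$, take $z=(\hat e,\ell_{\hat e}/3)$ and $z'=(e,2\ell_e/3)$. A route $(e_0,\dots,e_k)$ from $z$ to $z'$ with $k\ge1$ has length between $k\ell_{\min}$ and $(k+1)\ell_{\max}$. For fixed $k$, the sum of $|\beta(\gamma)|e^{-\kappa\len\gamma}$ over these routes is $e^{-\kappa(2\ell_e-\ell_{\hat e})/3}(|\mv M|^k)_{e,\hat e}$. The entries of $|\mv M|^k$ sum to at least $\rho(|\mv M|)^k\ge1$. Hence the series of absolute values, summed over the finitely many pairs $(e,\hat e)$, is at least a positive multiple of $\sum_{k\ge1}k^{\alpha-1}=\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:local}]
Insert \eqref{eq:Amatrix} and \eqref{eq:ends} in \eqref{eq:vertex}, with $x=(e,s)$ and $y=(e,t)$. The terms with indicators add up to $C(|s-t|)$. What remains is
\[
\bigl[1,\mv N_{e,e}\,e^{-\lambda(\ell_e-s+t)}\bigr]+\bigl[\mv N_{e,e}\,e^{-\lambda(\ell_e-t+s)},1\bigr],
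\]
plus finitely many terms $[e^{-\lambda s}F,e^{-\lambda t}G]$ with fixed symbols $F$ and $G$. The numbers $s$, $t$ and $\ell_e\pm(t-s)$ are positive on $(0,\ell_e)^2$, so each term is real analytic by Lemma~\ref{lem:symbols}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
For real $\lambda$ and $\delta>0$, we have $0\le\mv M(\lambda+\delta)\le e^{-\delta\ell_{\min}}\mv M(\lambda)$ entrywise. Thus $\rho(\mv M(\lambda))$ is continuous and nonincreasing, and tends to zero. It is less than one for $\lambda>\kappa_c$ and at least one for $0<\lambda<\kappa_c$. If $\kappa_c>0$, then $\rho(\mv M(\kappa_c))=1$, and $\chi(\kappa_c)=0$ by the Perron--Frobenius theorem. The nonzero entire function $\chi$ has finitely many zeros in $[0,\kappa_c]$. Parts (i) and (ii) now follow from Proposition~\ref{prop:wellposed} and Theorem~\ref{thm:main}.

For $\lambda>0$, the row sums of $\mv M(\lambda)$ are at most $e^{-\lambda\ell_{\min}}$ under $K_1$. Under $K_2$ they are at most $\sqrt{d_{\max}}\,e^{-\lambda\ell_{\min}}$, by the Cauchy--Schwarz inequality. This gives the upper bounds in (iii). If $\Gamma$ is strongly connected, then under $K_2$ the matrix $\mv M(0)$ is irreducible and has row sums at least one. If $\Gamma$ is not a cycle, some vertex has at least two incoming edges, and the corresponding row sums exceed one. Hence $\rho(\mv M(0))>1$ and $\kappa_c>0$.
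\end{proof}

\subsection{Proofs for Section~\ref{sec:nonforward}}

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
If $0\ne f\in\mathcal H$ and $L^nf=0$, then the last nonzero function among $f,Lf,\dots,L^{n-1}f$ satisfies \eqref{eq:general} and is annihilated by $L$. Conversely, a function with these two properties has $f'=-\kappa f$, so it lies in $\mathcal H$ and has zero energy for every $n$. Admissibility is thus independent of $n$, and for $\mv P=I$ it means $\chi(\kappa)\ne0$ by Lemma~\ref{lem:resolvent}.

For $C_V$ we use the maximum principle of \citet[Lemma~2]{BSKW26}. A square-integrable solution of $Lf=0$ vanishes on the leads. Under $C_V$, each of its tail values is therefore either zero or equal to $e^{-\kappa\ell_{\hat e}}f(\hat e^-)$ for some $\hat e\in\E$. The largest modulus of a tail value must then be zero.

The edgewise map $L^n:\bigoplus_eH^n(e)\to L_2(\Gamma_\infty)$ is bounded and surjective, with finite-dimensional kernel. The subspace $\mathcal H$ is closed and has finite codimension, so the restriction of $L^n$ to it is Fredholm. If this restriction is injective, it is therefore bounded below. The energy norm is then equivalent to the Sobolev norm, and $\mathcal H$ is an RKHS. For $\mv P=I$, it consists of the real functions in the domain of $L^n$, and Proposition~\ref{prop:wellposed} applies.

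Finally, the norm in the restriction of an RKHS is the least norm of an extension \citep{Aronszajn50}. For $n=1$, the head value on a lead is $\xi=\int_{-\infty}^0e^{\kappa s}Lf(s)\,ds$. By the Cauchy--Schwarz inequality, the least energy on the lead for given $\xi$ is $2\kappa\tau^2\xi^2=\xi^2/\sigma^2$. Since $f(v)=\sigma_v\xi/\sigma$, this equals $\sigma_v^{-2}f(v)^2$.
\end{proof}

We next record the state-space identities. Let $\mv X_f$ be the state defined in Section~\ref{sec:inference}, and put $\mv e:=(0,\dots,0,1)^\top$ and $\mv b:=\tau^{-1}\Pi^{-1/2}\mv e$. The vector $\mv g(s):=e^{sH_0}\mv e$ equals $(g_n(s),\dots,g_1(s))^\top$, and $\Pi=\tau^{-2}\int_0^\infty\mv g\mv g^\top ds$. Integrating $(\mv g\mv g^\top)'$ gives $H_0\Pi+\Pi H_0^\top=-\tau^{-2}\mv e\mv e^\top$. Also, $e^{hH_0}\Pi=\tau^{-2}\int_0^\infty\mv g(h+s)\mv g(s)^\top ds$. Hence
\begin{equation}\label{eq:state}
H+H^\top=-\mv b\mv b^\top,\qquad \mv c^\top\Phi(h)\mv c=C(h),\qquad \mv X_f'=H\mv X_f+\mv b\,\tau L^nf .
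\end{equation}
Conversely, suppose that an $H^1$ vector function on an edge satisfies $\mv X'=H\mv X+\mv bh$. Reading the equation for $\Pi^{1/2}\mv X$ row by row shows that $f:=\mv c^\top\mv X$ lies in $H^n$, with $\mv X=\mv X_f$ and $\tau L^nf=h$. A function $f\in\bigoplus_eH^n(e)$ belongs to $\mathcal H$ exactly when each component of $\mv X_f$ satisfies \eqref{eq:general}. Below, $\mv B$, $\mv P$ and $\mv D$ act on vector-valued traces componentwise.

\begin{proof}[Proof of Theorem~\ref{thm:walk}]
Fix $y=(e,t)$ and $\delta\in\{0,1\}$. Suppose that a vector $\mv o$, with one block in $\mathbb R^n$ for each edge end of $\Gamma$, satisfies
\begin{equation}\label{eq:o}
\mv o=\mv S\bigl(\mv T\mv o+\delta\,\mv w(y)\bigr).
\end{equation}
We construct from it a function $k\in\mathcal H$ such that $a_\Gamma(k,f)=\delta f(y)$ for all $f\in\mathcal H$.

On $\hat e\in\E$, define a downstream and an upstream wave by
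\begin{align*}
\mv p(\hat e,s)&:=\Phi(s)\mv o_{\hat e^-}+\delta\mathbf 1_{\{\hat e=e,\ s\ge t\}}\Phi(s-t)\mv c,\\
\mv q(\hat e,s)&:=\Phi(\ell_{\hat e}-s)^\top\mv o_{\hat e^+}+\delta\mathbf 1_{\{\hat e=e,\ s<t\}}\Phi(t-s)^\top\mv c .
\end{align*}
On a lead $\hat e$, put $\mv p:=0$ and $\mv q(\hat e,s):=\Phi(-s)^\top(\mv B^\top\mv q^-)_{\hat e}$, which decays exponentially as $s\to-\infty$. On the ends of $\Gamma$ we have $\mv o=(\mv q^+,\mv p^-)$ and $\mv T\mv o+\delta\mv w(y)=(\mv p^+,\mv q^-)$. Thus \eqref{eq:o} and the definition on the leads give
\begin{equation}\label{eq:scatter}
\mv q^+=(\mv P-I)\mv p^++\mv B^\top\mv q^-,\qquad \mv p^-=\mv B\mv p^++\mv D\mv q^- .
\end{equation}

Away from $y$ we have $\mv p'=H\mv p$ and $\mv q'=-H^\top\mv q$, and at $y$ the jumps of $\mv p$ and $\mv q$ cancel. So $\mv X:=\mv p+\mv q$ is continuous on each edge, and \eqref{eq:state} gives $\mv X'=H\mv X+\mv b\mv b^\top\mv q$. Therefore $\mv X=\mv X_k$ for $k:=\mv c^\top\mv X$, and $\tau L^nk=\mv b^\top\mv q$. By \eqref{eq:scatter} and $\mv B=\mv B\mv P$,
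\[
\mv X^+=\mv P\mv p^++\mv B^\top\mv q^-\in\Ran\mv P,\qquad
\mv X^-=\mv B\mv p^++\mv B\mv B^\top\mv q^-=\mv B\mv X^+ .
\]
Hence $k\in\mathcal H$. For $f\in\mathcal H$, we have away from $y$
\[
\tau^2(L^nk)(L^nf)=\mv q^\top(\mv X_f'-H\mv X_f)=(\mv q^\top\mv X_f)' .
\]
Integrate over $\Gamma_\infty$, noting that $\mv q$ drops by $\delta\mv c$ at $y$. This gives
\begin{align*}
a_\Gamma(k,f)&=\delta f(y)+\langle\mv q^+,\mv X_f^+\rangle-\langle\mv q^-,\mv B\mv X_f^+\rangle\\
&=\delta f(y)+\langle(\mv P-I)\mv p^+,\mv X_f^+\rangle=\delta f(y),
\end{align*}
where we used \eqref{eq:scatter} and $\mv X_f^+\in\Ran\mv P$. The construction is complete.

Suppose that the model is admissible and that $\mv o=\mv S\mv T\mv o$. The case $\delta=0$ gives $a_\Gamma(k,k)=0$, so $k=0$ and $\mv p=-\mv q$. On each edge, $\mv p$ is $e^{-\kappa s}$ times a polynomial and $\mv q$ is $e^{\kappa s}$ times a polynomial. Both must therefore vanish. Hence $\mv o=0$, and $I-\mv S\mv T$ is invertible.

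Conversely, let $0\neq f\in\mathcal H$ satisfy $L^nf=0$. Then $f$ vanishes on the leads, and $\mv X_f(\hat e,s)=\Phi(s)\mv X_f(\hat e^-)$ for $\hat e\in\E$. The vector $\mv o:=(0,\mv X_f^-)$ is nonzero, and $\mv T\mv o=(\mv X_f^+,0)$ on the ends of $\Gamma$. By \eqref{eq:general} and \eqref{eq:S}, $\mv S\mv T\mv o=\mv o$. So $I-\mv S\mv T$ is singular.

Finally, in the admissible case take $\delta=1$ and $\mv o=(I-\mv S\mv T)^{-1}\mv S\mv w(y)$. Then $k$ reproduces evaluation at $y$, so $k=r(\cdot,y)$. The definitions of $\mv p$ and $\mv q$, together with \eqref{eq:state}, give $k(x)=\mv w(x)^\top\mv o+\mathbf 1_{\{\hat e=e\}}C(|s-t|)$. This is \eqref{eq:walk}.
\end{proof}

\subsection{Proofs for Sections~\ref{sec:relation} and~\ref{sec:inference}}

\begin{proof}[Proof of Proposition~\ref{prop:sym}]
The graph $\Gamma$ has no sources, and each $B_v$ is symmetric and orthogonal. Thus $\mv B$ is orthogonal, $\mv D=0$, and $\|\mv M(\lambda)\|_2\le e^{-\lambda\ell_{\min}}<1$ for $\lambda>0$. The model is therefore admissible, and $u$ is real valued by Proposition~\ref{prop:wellposed}.

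Integration by parts shows that the adjoint of $\partial_\Gamma$ is minus the derivative, with vertex condition $f^+=\mv B^\top f^-$. This is the original condition, so $\partial_\Gamma$ is skew-adjoint. By the spectral theorem, $u$ has covariance operator
\[
\tau^{-2}L^{-\alpha}(L^{-\alpha})^*=\tau^{-2}(\kappa^2-\partial_\Gamma^2)^{-\alpha}.
\]

Let $J$ be the unitary involution that exchanges the values at $x^{\rightarrow}$ and $x^{\leftarrow}$. It exchanges the incoming and outgoing traces at each vertex. Since $B_v^2=I$, it preserves the domain of $\partial_\Gamma$, and $J\partial_\Gamma=-\partial_\Gamma J$. The fixed space of $J$ therefore reduces $\partial_\Gamma^2$. This space is the range of the isometry $U:L_2(\Gamma_0)\to L_2(\Gamma)$ given by $Uf(x^{\rightarrow})=Uf(x^{\leftarrow})=f(x)/\sqrt2$.

Let $f$ be edgewise $H^2$ on $\Gamma_0$. Write $f_v$ for its vector of traces at $v$, and $f_v'$ for its vector of derivatives directed away from $v$. Then $Uf$ lies in the domain of $\partial_\Gamma^2$ if and only if $f_v=B_vf_v$ and $f_v'=-B_vf_v'$ for every $v$. The first equation says that $f_v$ is a multiple of $\mathbf 1$, and the second that $\mathbf 1^\top f'_v=0$. These are the Kirchhoff conditions, so $U^*\partial_\Gamma^2U=\Delta_{\Gamma_0}$.

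The field in the statement is $U^*u$, and it thus has covariance operator $\tau^{-2}(\kappa^2-\Delta_{\Gamma_0})^{-\alpha}$. Its covariance function and that of the symmetric field are both continuous on products of closed edges, so they agree everywhere.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:markov}]
(i) For real $h\in L_2(\Gamma_\infty)$, let $f:=\tau^{-1}L^{-n}h\in\mathcal H$. Each bounded linear functional of $h$ corresponds isometrically to a Wiener integral, and $f(y)$ corresponds to $u(y)$. The Sobolev embedding of $H^n$ in $C^{n-1,1/2}$ shows that the difference quotients defining the first $n-1$ derivatives of $f$ converge in the norm of such functionals. Hence $u$ has $n-1$ mean-square derivatives, and $\mv X_u$ corresponds to $\mv X_f$.

By \eqref{eq:state} and the vertex condition, for $e\in\E$,
\[
\mv X_f(e^+)=\Phi(\ell_e)\sum_{\hat e\in\E_\infty}\mv B_{e,\hat e}\,\mv X_f(\hat e^+)+\int_e\Phi(\ell_e-s)\mv b\,h(s)\,ds .
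\]
On a lead, the same holds without the first term. This gives the stated equations with $\boldsymbol\varepsilon_e:=\int_e\Phi(\ell_e-s)\mv b\,dW(s)$, and these vectors are independent. Their covariances follow by integrating $(\Phi\Phi^\top)'=-\Phi\mv b\mv b^\top\Phi^\top$. They are nondegenerate because $g_1,\dots,g_n$ are linearly independent on every interval.

(ii) Identify the points of the edge with their coordinates. If such a vector $Z$ existed, then for $s\in(t_0-\delta,t_0)$ and $t\in(t_0,t_0+\delta)$ the number $r(s,t)$ would be the covariance of $\mathsf E\{u(s)\mid Z\}$ and $\mathsf E\{u(t)\mid Z\}$. These are affine in $Z$, so the functions $r(s,\cdot)$ on $(t_0,t_0+\delta)$ would span a finite-dimensional space. There would then be points $s_1<\dots<s_k<t_0$ and coefficients with $c_k\ne0$ such that $\sum_ic_ir(s_i,t)=0$ on that interval.

By Corollary~\ref{cor:local}, $r(s_i,\cdot)$ is analytic on the part of the open edge to the right of $s_i$. The identity therefore extends to all $t\in(s_k,t_0+\delta)$. By the same corollary, it expresses $C(t-s_k)$, for $t>s_k$, as a function that is analytic at $t=s_k$. However,
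\[
h^\nu\mathrm K_\nu(\kappa h)=
\begin{cases}
\varphi(h)+h^{2\nu}\psi(h),&\nu\notin\mathbb N,\\
\varphi(h)+h^{2\nu}\psi(h)\log h,&\nu\in\mathbb N,
\end{cases}
\]
with $\varphi$ and $\psi$ entire and $\psi(0)\ne0$. This extends analytically to $h=0$ only if $2\nu=2\alpha-1$ is an odd integer, which contradicts $\alpha\notin\mathbb N$.
\end{proof}

\end{document}
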